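# Near-Minimax Rates for Dyadic Classification Trees by Counting Correct Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Scott and Nowak that a dyadic classification tree, pruned with their spatially adaptive penalty, has excess error $O((\log n/n)^{1/d})$. We keep their pruning rule, its constants, and their class of distributions. The idea is to count the points that each leaf classifies correctly, rather than its mistakes. A single one-sided binomial bound then suffices, and leaves with little or no data need no special treatment. The theorem was stated with no restriction on the dimension $d$. We prove it for every $d\ge3$ and show that it is false for $d\le 2$. For $d=2$ our proof gives the rate $(\log n)^{3/2}/\sqrt n$, which is sharp for this rule.

## 1 Introduction

Scott and Nowak [1] studied *dyadic classification trees* (DCTs) pruned with a data-dependent, spatially adaptive penalty. Their main result, Theorem 2 of [1], concerns distributions on $[0,1]^d\times\{0,1\}$ whose Bayes decision boundary satisfies a box-counting condition. It asserts that, given $n$ training samples, the pruned tree has expected excess error $O((\log n/n)^{1/d})$. For $d\ge2$, the lower bound of Mammen and Tsybakov [2] shows that no classifier improves on $n^{-1/d}$ over this class.

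The proof sketched in [1] rests on the root fragment bound of Mansour and McAllester [4], modified by means of a local uniform deviation inequality of Kearns and Mansour [3]. It continues with a further Chernoff bound, a tuned root fragment, and an inequality of Okamoto [5].

The simplest analysis we know of is the later one by the same authors [6, 7], which uses a different penalty that is additive over leaves. There the mistakes in each leaf are controlled by a relative Chernoff bound, weighted by a prefix code. Further concentration bounds pass from true cell probabilities to empirical ones and back, and the penalty is given a floor so that even empty leaves are charged. Other analyses of penalized and adaptive trees [8, 9, 10] also concern different rules.

In this paper we analyze the original rule using only Markov's inequality, a union bound, Cauchy–Schwarz, and Jensen's inequality. The simplification comes from an asymmetry of the binomial distribution. Let $N$ be a count with mean $\mu$. A data-dependent bound on $\mu-N$ at confidence $1-e^{-t}$ needs an additive term of order $t$, because $N$ may be zero. In the other direction, $N-\mu\le\sqrt{2tN}$ holds with nothing added. Counting mistakes leads to the first direction. Counting correct labels leads to the second, and the resulting bound is already dominated by the penalty. No local uniform convergence theory, code, floor, or high-probability comparison of cell masses is needed.

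Several ingredients are borrowed. Taking the union bound over cells instead of trees, and summing square roots of leaf masses, are ideas from [6, 7]. Our comparison tree is essentially that of [1]. The closest precedent we know for passing to the other tail is due to Kawaguchi, Deng, Luh and Huang [11]. They bound the mass of the empty cells of a fixed partition through its complement, though their bound keeps an additive term for each occupied cell. Counts of correctly classified points per leaf also appear in the Rademacher bound for trees of Bartlett and Mendelson [12].

## 2 Dyadic Classification Trees

We begin with the setting of [1]. Let $(X,Y)\in[0,1]^d\times\{0,1\}$ have distribution $P$. Let $S$ consist of $n\ge2$ independent copies of $(X,Y)$, with empirical distribution $\hat P$. The true and empirical errors of a classifier $f$ are $\epsilon(f)=P\{f(X)\ne Y\}$ and $\hat\epsilon(f)=\hat P\{f(X)\neq Y\}$. The Bayes classifier is $f^*$, and $\epsilon^*=\epsilon(f^*)$.

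Fix $m=2^J$. Starting from the unit cube, bisect every cell repeatedly, cycling through the coordinates, until all cells are cubes of side $1/m$. This gives a binary tree $T_0$ with fewer than $2m^d$ nodes. We identify a node $v$ with its cell. Let $n_v$ be the number of samples in $v$, and put $\hat p_v=n_v/n$ and $p_v=P\{X\in v\}$.

We write $R\le T$ if $R$ is a *pruned subtree* of $T$, meaning that $R$ has the same root and each of its nodes keeps both children or neither. The set of leaves of $T$ is $L(T)$, their number is $|T|$, and $T_u$ is the subtree of $T$ rooted at $u$. Let $\mathcal T$ be the set of all trees $T\le T_0$ with an arbitrary label $y_v\in\{0,1\}$ at each leaf $v$. This is a finite set of classifiers that does not depend on $S$.

**Definition 1** *For $c_1,c_2>0$ and a power of two $m_0$, the class $\mathcal F=\mathcal F(c_1,c_2,m_0)$ consists of the distributions with the following properties.*

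**A1** (Bounded density): *$P\{X\in A\}\le c_1\lambda(A)$ for all measurable $A$, with $\lambda$ the Lebesgue measure.*

**A2** (Regularity): *Whenever $2^j\ge m_0$, the Bayes decision boundary passes through at most $c_22^{j(d-1)}$ of the dyadic cubes of side $2^{-j}$.*

Call a dyadic cube *mixed* if the boundary passes through it. On any other cube, $f^*$ is almost surely constant. With $c=\max(c_2,m_0)$, there are at most $c\,2^{j(d-1)}$ mixed cubes of side $2^{-j}$ for every $j\ge0$.

## 3 Rates for Spatially Adaptive Pruning

The pruning rule of [1] is

$$T_n\in\operatorname*{arg\,min}_{T\in\mathcal T}\ \big(\hat\epsilon(T)+\Delta(T)\big),\tag{1}$$

where

$$\Delta(T)=\min_{R\le T}\ \sum_{u\in L(R)}\frac1n\left[\sqrt{48\,n_u|T_u|\log(2n)}+\sqrt{48\,n_u\,d\log m}\right].$$

In [1] the leaves are labeled by majority vote. Such labels minimize $\hat\epsilon$, and $\Delta$ does not depend on labels, so the tree selected there satisfies (1). Our results hold however ties are broken.

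The first theorem is the index of resolvability bound of [1], with the remainder $O(\sqrt{\log n/n})$ reduced to $1/n$.

**Theorem 1** *For every distribution, if $m^d\le n$, then*

$$\mathbf E\{\epsilon(T_n)\}-\epsilon^*\le\min_{T\in\mathcal T}\Big\{\epsilon(T)-\epsilon^*+\mathbf E\{\Delta(T)\}\Big\}+\frac1n .$$

Applying this bound to one tree gives the main result. We write $a\asymp b$ when $a/b$ stays between two positive constants.

**Theorem 2** *Let $m\asymp(n/\log n)^{1/d}$. If $d\ge3$, then*

$$\sup_{P\in\mathcal F}\ \big(\mathbf E\{\epsilon(T_n)\}-\epsilon^*\big)=O\big((\log n/n)^{1/d}\big).$$

*The same supremum is $O((\log n)^{3/2}/\sqrt n)$ if $d=2$, and $O(\sqrt{\log n/n})$ if $d=1$.*

The proofs are in Section 6.

## 4 Slower Rates in Low Dimensions

The rate $(\log n/n)^{1/d}$ is stated in [1] without excluding $d\le2$. The next result shows that these cases must be excluded, even if the implied constant may depend on the distribution. It is not used in proving Theorems 1 and 2.

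**Theorem 3** *In each case below there is a fixed distribution in $\mathcal F(1,3,1)$ for which the inequality holds for infinitely many $n$.*

*(a) For $d=2$ and $m\asymp(n/\log n)^{1/2}$, with a constant $\kappa>0$,*
$$\mathbf E\{\epsilon(T_n)\}-\epsilon^*\ge\kappa\,(\log n)^{3/2}/\sqrt n.$$

*(b) For $d=1$ and any given sequence of classification rules $\phi_n$,*
$$\mathbf E\{\epsilon(\phi_n)\}-\epsilon^*\ge n^{-3/4}/48.$$

The sketch in [1] takes the penalty to be dominated by its deepest level. In the plane, all levels along the boundary can contribute equally, and part (a) exploits this. The rule is still within a logarithmic factor of minimax when $d=2$, but the power of the logarithm is $3/2$ instead of $1/2$.

## 5 Conclusions

The guarantees for rule (1) follow from one event: no cell contains many more samples of either label than expected. A cell that contains too few needs no separate control, since its deficit appears as a surplus elsewhere.

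This also closes a gap in [1]. Lemma 1 there has an additive term for each leaf of the root fragment $R$, but the proof of Theorem 1 there counts that term only once. In the argument below, the term never arises. We have not considered the extension in [1] to trees with polynomial rules at the leaves.

## 6 Proofs

Assume $m^d\le n$, which holds for large $n$ when $m\asymp(n/\log n)^{1/d}$. Put

$$\alpha=\sqrt{\frac{\log(2n)}n},\qquad \Phi(T)=\alpha\sum_{v\in L(T)}\sqrt{\hat p_v}.$$

The only concentration inequality we need is a standard form of Chernoff's bound, which we prove for completeness.

**Lemma 1** *On an event $\Omega$ of probability at least $1-1/n$, every set $C=v\times\{y\}$, with $v$ a node of $T_0$ and $y\in\{0,1\}$, satisfies*

$$\hat P(C)-P(C)\le2\alpha\sqrt{\hat P(C)}.$$

*Proof.* Fix $C$, and let $N=n\hat P(C)$, $\mu=nP(C)$ and $t=2\log(2n)$. The inequality reads $N-\mu\le\sqrt{2tN}$, and we may assume $\mu>0$. The function $(x-\mu)/\sqrt x$ increases from $0$ to $\infty$ on $[\mu,\infty)$. Let $b$ be the point where it equals $\sqrt{2t}$, so that the inequality fails only if $N>b$.

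For $z\ge1$ we have $\mathbf E\{z^N\}=(1+(z-1)\mu/n)^n\le e^{\mu(z-1)}$. Take $z=b/\mu$ and write $r=1-\mu/b$. By Markov's inequality,

$$\mathbf P\{N>b\}\le e^{b-\mu}(\mu/b)^b=e^{b(r+\log(1-r))}\le e^{-br^2/2}=e^{-t}=\frac1{4n^2}.$$

There are fewer than $4m^d\le4n$ sets $C$, so a union bound finishes the proof. $\square$

To prove Theorem 1, we first observe that

$$6\,\Phi(T)\le\Delta(T)\le14\,\Phi(T).\tag{2}$$

Indeed, Cauchy–Schwarz gives $\sum_{v\in L(T_u)}\sqrt{n_v}\le\sqrt{n_u|T_u|}$. Summing over $u\in L(R)$, for any $R\le T$, shows that $\Delta(T)\ge\sqrt{48}\,\Phi(T)$. Choosing $R=T$ and using $d\log m\le\log(2n)$ shows that $\Delta(T)\le2\sqrt{48}\,\Phi(T)$.

Now we count correct labels. A tree $T$ is correct exactly on the disjoint union of the sets $C_v=v\times\{y_v\}$, $v\in L(T)$. Thus $1-\epsilon(T)=\sum_vP(C_v)$ and $1-\hat\epsilon(T)=\sum_v\hat P(C_v)$. Since $\hat P(C_v)\le\hat p_v$, on $\Omega$ every $T\in\mathcal T$ satisfies

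$$\epsilon(T)-\hat\epsilon(T)=\sum_{v\in L(T)}\big(\hat P(C_v)-P(C_v)\big)\le2\,\Phi(T).\tag{3}$$

Fix $T\in\mathcal T$. By (3), (2) and (1), on $\Omega$ we have

$$\epsilon(T_n)\le\hat\epsilon(T_n)+\Delta(T_n)\le\hat\epsilon(T)+\Delta(T).$$

Hence $\epsilon(T_n)\le\hat\epsilon(T)+\Delta(T)+\mathbf 1_{\Omega^c}$ for every sample. Taking expectations proves Theorem 1. $\square$

### 6.1 Proof of Theorem 2

Build $T^*\in\mathcal T$ from the root by dividing every mixed cube of side greater than $1/m$ into its $2^d$ subcubes, using $d$ rounds of bisection. Label the unmixed leaves according to $f^*$, and the mixed leaves by $0$. Up to a null set, $T^*$ differs from $f^*$ only on mixed cubes of side $1/m$, so

$$\epsilon(T^*)-\epsilon^*\le c\,m^{d-1}\cdot c_1m^{-d}=cc_1/m.$$

For $j\ge1$, each leaf of side $2^{-j}$ lies in a mixed cube of twice that side. There are therefore at most $2^dc\,2^{(j-1)(d-1)}=2c\,2^{j(d-1)}$ such leaves, and this bound is trivial for $j=0$. By Jensen's inequality and A1, each has $\mathbf E\sqrt{\hat p_v}\le\sqrt{p_v}\le\sqrt{c_1}\,2^{-jd/2}$. Theorem 1 and (2) now give

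$$\mathbf E\{\epsilon(T_n)\}-\epsilon^*\le\frac{cc_1}m+28\,c\sqrt{c_1}\;\alpha\sum_{j=0}^J2^{j(d/2-1)}+\frac1n.$$

If $d\ge3$, the sum is at most $4m^{d/2-1}$. Since $\alpha\asymp m^{-d/2}$, the right side is $O(1/m)=O((\log n/n)^{1/d})$. If $d=2$, the sum is $J+1=O(\log n)$, and if $d=1$ it is at most $4$. $\square$

### 6.2 Proof of Theorem 3

In both parts $X$ is uniform, and we specify $s(x)=2P\{Y=1\mid X=x\}-1$. For classifiers $f$ and $g$,

$$\epsilon(g)-\epsilon(f)=\int(f-g)\,s\,d\lambda,\qquad \epsilon(f)-\epsilon^*=\int_{\{f\ne f^*\}}|s|\,d\lambda .$$

Null sets are ignored throughout.

**(a)** Call a dyadic square *diagonal* if it has the form $I\times I$. The points whose two coordinates first differ in the $j$th binary digit form $2^j$ dyadic squares of side $2^{-j}$. Call these the *off-diagonal squares of level $j$*. On them set

$$s(x)=\operatorname{sign}(x_2-x_1)\,2^{\,j-F(j)},$$

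where $F(j)$ is the least factorial that is at least $j$. Then $|s|\le1$ and the Bayes boundary is the diagonal, so the distribution lies in $\mathcal F(1,3,1)$.

For large $i$, put $k=(i-1)!$ and $\ell=i!$, and let $n$ be the largest integer with $\alpha\ge8\cdot2^{-\ell}$. Then $\alpha\asymp2^{-\ell}$, $\log n\asymp\ell$, and $J=\ell+O(1)\ge k$.

Let $D$ be the union of the $2^k$ diagonal squares of side $2^{-k}$. Let $T'\in\mathcal T$ have as leaves these squares, labeled $0$, and the off-diagonal squares of levels $1,\dots,k$, with their Bayes labels. Since $\sum_{v\in L(T')}\sqrt{p_v}=k+1$, we have

$$\mathbf E\{\Delta(T')\}\le14(k+1)\alpha,\qquad \epsilon(T')-\epsilon^*=\frac12\sum_{j>k}2^{-F(j)}\ge\frac{\ell-k}2\,2^{-\ell}.\tag{4}$$

We will show that the gain $G=\epsilon(T')-\epsilon(T_n)$ has expectation at most $O(k\alpha)$. We claim that every node $v$ satisfies

$$\Big|\int_{v\cap D}s\,d\lambda\Big|\le\psi(p_v),\qquad\text{where }\psi(p)=\min\big(p,\,2^{-\ell}\sqrt p\big).\tag{5}$$

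The bound $p_v$ is clear. By induction on depth, $v$ is a diagonal square, the union of one diagonal and one off-diagonal square, or a subset of an off-diagonal square. The function $s\mathbf 1_D$ changes sign when the coordinates are swapped, so it integrates to zero over any diagonal square. What remains of $v$, if anything, is a subset $B$ of one off-diagonal square, say of level $j$. On $B$ we have $|s|\mathbf 1_D\le2^{j-\ell}$, and $\lambda(B)\le2^{-j}\sqrt{\lambda(B)}\le2^{-j}\sqrt{p_v}$. This proves (5).

The tree $T'$ is Bayes outside $D$ and zero on $D$, so (5) gives $G\le\sum_{v\in L(T_n)}\psi(p_v)$. Because $\psi$ is nondecreasing and 1-Lipschitz,

$$\psi(p_v)\le2^{-\ell}\sqrt{\hat p_v}+(p_v-\hat p_v)_+.$$

Both $p_v$ and $\hat p_v$ sum to one over the leaves, so $\sum_v(p_v-\hat p_v)_+=\sum_v(\hat p_v-p_v)_+$. On $\Omega$, adding the bounds of Lemma 1 for the two labels gives $\hat p_v-p_v\le2\sqrt2\,\alpha\sqrt{\hat p_v}$. Therefore, on $\Omega$,

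$$G\le\big(\tfrac18+2\sqrt2\big)\Phi(T_n)\le3\,\Phi(T_n).\tag{6}$$

On the same event, (3), (2) and (1) give $\epsilon(T_n)+4\Phi(T_n)\le\hat\epsilon(T')+\Delta(T')$. Hence

$$4\,\Phi(T_n)\le G+W,\qquad\text{where }W=|\hat\epsilon(T')-\epsilon(T')|+\Delta(T').$$

With (6), this yields $\Phi(T_n)\le W$, and so $G\le3W$ on $\Omega$. The variance of $\hat\epsilon(T')$ is at most $1/n$, so (4) gives $\mathbf E\{G\}\le3\,\mathbf E\{W\}+1/n=O(k\alpha)$. Since $k/\ell\to0$, for all large $i$ we obtain

$$\mathbf E\{\epsilon(T_n)\}-\epsilon^*\ge\frac{\ell-k}2\,2^{-\ell}-O(k2^{-\ell})\ge\frac{\ell\,2^{-\ell}}4\asymp\frac{(\log n)^{3/2}}{\sqrt n}.$$

**(b)** We use a diagonal construction in the style of the slow-rate theorems in [13, Chapter 7]. Put $n_i=81^i$, $h_i=9^{-i}/2$ and $I_0=[0,1]$. Suppose that $s$ has been defined outside a closed interval $I_i$ of length $3^{-i}$. Let $P_i$ be the distribution obtained by setting $s=0$ on $I_i$.

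Under $P_i$, the rule $\phi_{n_i}$ assigns some label $y_i$ to an expected fraction at least $1/2$ of the middle third of $I_i$. If $y_i=1$, let $I_{i+1}$ be the right third of $I_i$, and set $s=-h_i$ on the rest of $I_i$. If $y_i=0$, let $I_{i+1}$ be the left third, and set $s=h_i$ on the rest. In both cases $y_i$ is not the Bayes label on the middle third.

In the limit, $s$ is negative to the left of one point and positive to its right, so the resulting distribution $P$ lies in $\mathcal F(1,3,1)$. It differs from $P_i$ only on $I_i$, where $|s|\le h_i$. Thus $\mathrm{KL}(P\|P_i)\le\chi^2(P\|P_i)\le h_i^2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the laws of $n_i$ samples under $P$ and $P_i$ are within total variation distance $\sqrt{n_ih_i^2/2}<3/8$.

Under $P$, the rule therefore disagrees with $f^*$ on an expected fraction at least $1/8$ of the middle third of $I_i$. Its expected excess error is at least $h_i3^{-i-1}/8=n_i^{-3/4}/48$. $\square$
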